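# Universal Saturation of Nonparametric Score Estimators

Claude

*Autonomous unpublished manuscript*

## Abstract

Kernel score estimators are analysed under a source condition, and the resulting bounds suggest replacing Tikhonov regularization by a scheme of higher qualification. But one density determines both the target and the sampling distribution, so the source condition is a nonlinear constraint on that density. We ask which densities satisfy it, and which regularizer is actually best. For Gaussian, Matérn and inverse multiquadric kernels we determine the attainable source exponents exactly. There are none for curl-free kernels, and none large enough to saturate Tikhonov regularization. Assuming only finite Fisher information, we show that higher qualification does not improve the rate exponent over a wide range of parameter schedules. For Matérn kernels and regular light tails, we prove that the spectral measure of the score is asymptotically uniform near zero. Regularizers then have a ranking that does not depend on the density: Tikhonov strictly beats spectral cut-off, a fractional Tikhonov filter is optimal, and its gain over Tikhonov is less than $4/\pi$.

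## 1 Introduction

Many methods for implicit models need the score $s=\nabla\log p$ of a density known only through $M$ samples. Zhou, Shi and Zhu (2020) showed that the standard kernel estimators differ in two choices: a matrix-valued kernel and a spectral regularizer. Their main theorem assumes the source condition

$$s=L^rf_0\quad\text{for some }f_0\in\mathcal H,\ r\ge0, \tag{1}$$

where $\mathcal H$ is the hypothesis space and $L$ is the integral operator. It gives squared error $O_p(M^{-(2r+1)/(2r+2)})$ if the regularizer has qualification at least $r+1/2$. The bound for Tikhonov regularization stops improving at $r=1/2$. This is their statistical argument for the $\nu$-method.

In regression, one can fix the design and then choose a target satisfying (1) for any $r$. In score estimation, both $s$ and $L$ depend on $p$. This raises a question that, to our knowledge, has not been studied: *is there any density on which higher qualification helps?*

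Our results are as follows.

- We find all exponents $r$ for which (1) has a solution $p$ (Theorem 3.1). The value $1/2$ is never reached.
- We prove a converse theorem for the estimators themselves, valid for every density with finite Fisher information (Theorem 4.2). For curl-free kernels, it shows that the rate above is attained by no density when $r>0$ and $\lambda$ is chosen as prescribed.
- For Matérn kernels, we identify what replaces (1): the tails of $p$ force a flat spectrum (Theorem 3.3).
- We deduce a density-independent ranking of regularizers and find the best one (Corollary 4.6).

**Notation.** The measure $\rho$ has density $p$ on $\mathbb R^d$ with finite Fisher information, meaning $\sqrt p\in H^1$. We set $s=\nabla p/p$ on $\{p>0\}$. Densities on a domain that vanish at its boundary are extended by zero. We write $\|\cdot\|_\rho$ for the $L^2(\rho)$ norm, $\|\cdot\|$ for the $\mathcal H$ norm or an operator norm, and $\langle x\rangle=(1+|x|^2)^{1/2}$. Sobolev norms are $\|F\|_{H^n}^2=(2\pi)^{-d}\int\langle\omega\rangle^{2n}|\hat F|^2d\omega$. The dimension, density and kernel are fixed, and constants may depend on them.

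## 2 Background

### 2.1 Kernel Score Estimators

Let $k$ be the Gaussian kernel $e^{-|x|^2/2}$, the inverse multiquadric (IMQ) kernel $\langle x\rangle^{-1}$, or the Matérn kernel with $\hat k=\langle\omega\rangle^{-2n}$. Any other fixed bandwidth reduces to these by rescaling.

The *diagonal* kernel is $\mathcal K(x,y)=k(x-y)I_d$. The *curl-free* kernel is $\mathcal K(x,y)=-\nabla^2k(x-y)$. Its space consists of the gradients $\nabla F$ with $F\in\mathcal H_k$, and $\|\nabla F\|=\|F\|_{\mathcal H_k}$.

Put $j=0$ in the diagonal case and $j=1$ in the curl-free case. A Matérn kernel has *order* $m$ if $n=m+j$. We assume $m>d/2+1$ and set

$$\alpha=\frac{d+2}{2m}\in(0,1).$$

In all cases $\|h\|_\infty+\|\nabla h\|_\infty\le C\|h\|$ on $\mathcal H$.

Let $\iota:\mathcal H\to L^2(\rho)$ be the inclusion and $L=\iota^*\iota$. Given i.i.d. samples $x^1,\dots,x^M$, define $\hat L$ and $\hat\zeta$ by

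$$\langle h,\hat Lh\rangle=\frac1M\sum_i|h(x^i)|^2,\qquad\langle\hat\zeta,h\rangle=\frac1M\sum_i\operatorname{div}h(x^i).$$

The estimator of Zhou et al. (2020) is

$$\hat s^g=-g_\lambda(\hat L)\hat\zeta .$$

The spectra of $L$ and $\hat L$ lie in $[0,\kappa^2]$, where $\kappa^2=\operatorname{tr}\mathcal K(0,0)$.

### 2.2 Related Work

**Score estimators.** The framework contains the kernel exponential family estimator (KEF; Sriperumbudur et al., 2017), the Stein estimator (Li and Turner, 2018) and its spectral variant (SSGE; Shi et al., 2018). Sriperumbudur et al. also obtain faster rates from higher qualification. Their condition concerns $\log(p/q_0)$ for a known base density $q_0$, and it can be satisfied. With a bounded kernel, it requires knowing the tails of $p$ up to a bounded factor. We study the setting of Zhou et al., which has no base density.

**Saturation.** Qualification and converse results are classical in inverse problems (Engl et al., 1996) and were brought to learning theory by Bauer et al. (2007), among others. Li, Zhang and Lin (2023) proved that kernel ridge regression does saturate on sufficiently smooth targets.

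**Exact learning curves.** Li, Gan, Shi and Lin (2024) give exact error curves for analytic filters in regression. Velikanov et al. (2024) write the error as a quadratic functional of the filter and minimize it, as we do in our last step. These works take the spectral decay of the target as an assumption, whereas we derive it. The optimal filter belongs to the fractional Tikhonov family of Hochstenbach and Reichel (2011).

## 3 Source Conditions for Scores

### 3.1 Attainable Exponents

**Theorem 3.1.** *A density satisfying (1) $\rho$-almost everywhere exists if and only if $r$ belongs to the set in Table 1.*

**Table 1.** Attainable source exponents.

| Kernel | $d=1$ | $d\ge2$ |
|---|---|---|
| Curl-free Gaussian, Matérn or IMQ | none | none |
| Diagonal Gaussian or Matérn | $[0,1/2)$ | none |
| Diagonal IMQ | $[0,1/2)$ | $[0,1/2)$ |

The first row reflects the familiar need for a base density in kernel exponential families. Proofs for this section are in Appendix A.

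Set $b_{\mathcal K}=1$ for the entries marked "none" and $b_{\mathcal K}=2$ for the others. Let $\mu$ be the spectral measure of the score, $\mu(A)=\|1_A(\iota\iota^*)s\|_\rho^2$. Condition (1) is equivalent to $\int\sigma^{-1-2r}d\mu<\infty$. Hence every density satisfies

$$b:=\liminf_{t\to0}\frac{\log\mu[0,t]}{\log t}\le b_{\mathcal K}. \tag{2}$$

### 3.2 The Bottom of the Spectrum

We next determine $\mu$ near zero for densities with regular light tails.

**Assumption 3.2.** We have $p=e^{-V}$ with $V$ smooth. There are $\gamma\ge1$ and a locally Lipschitz function $W$, positively homogeneous of degree $\gamma$ and positive away from $0$, such that:

- **(a)** $V/W\to1$ and $x\cdot\nabla V/W\to\gamma$ as $|x|\to\infty$.
- **(b)** Each derivative of order at least one of $V$ and of $x\cdot\nabla V$ is $O(\langle x\rangle^{\gamma-1})$.
- **(c)** For almost every $y$, $R^{1-\gamma}\nabla V(Ry)\to\nabla W(y)$ and $R^{1-\gamma}\nabla^2V(Ry)\to0$ as $R\to\infty$.

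Put $\Omega=\{W<1\}$ and $D=d+2(\gamma-1+j)$. With $\bar W$ the mean of $W$ over $\Omega$, put

$$A_W=\int_\Omega|\nabla W|^2\quad(j=0),\qquad A_W=\int_\Omega(W-\bar W)^2\quad(j=1).$$

**Theorem 3.3 (Flat spectrum).** *For a Matérn kernel under Assumption 3.2, as $\lambda\to0$,*

$$\mu[0,\lambda]\sim c_1\,\lambda\,\log^{D/\gamma-1}(1/\lambda),\qquad c_1=DA_W/\gamma.$$

*Proof outline.* We show that the Tikhonov bias concentrates on the shell where $V\sim\log(1/\lambda)$. A dilation identity, in the manner of Pohozaev (1965), then evaluates the bias without solving for its shape inside the shell. A Tauberian argument recovers $\mu$. ∎

The power of $\lambda$ is always one. The density affects only the constant and the logarithm, and $m$ does not appear.

### 3.3 Examples

**Example 3.4.** Assumption 3.2 holds with $\gamma=2$ for a nondegenerate Gaussian convolved with any compactly supported probability measure. Indeed, $V$ is then a quadratic plus a function with bounded derivatives of every positive order. This includes the grid mixtures used by Zhou et al. The assumption also holds for polynomial potentials with positive definite leading form, and for products of logistic densities.

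**Example 3.5 (Standard Gaussian).** Here $\Omega$ is the ball of radius $\sqrt2$. For the diagonal kernel, $\mu[0,\lambda]\sim d|\Omega|\lambda\log^{d/2}(1/\lambda)$. For the curl-free kernel, $\mu[0,\lambda]\sim\frac{2d}{(d+2)^2}|\Omega|\lambda\log^{d/2+1}(1/\lambda)$.

## 4 Theoretical Properties

Failure of a sufficient condition does not rule out a fast rate, so we now turn to the estimators. Proofs are in Appendix B.

**Definition 4.1.** A family $g_\lambda$ is a *regularizer* if $G_\lambda(t)=\lambda g_\lambda(\lambda t)$ satisfies

$$|G_\lambda(t)|+|1-tG_\lambda(t)|\le\frac C{1+t}\qquad(0\le t\le\kappa^2/\lambda).$$

It has *profile* $G$ if, on $(0,\infty)$ minus a finite set, $G$ is continuous and $G_\lambda\to G$ locally uniformly as $\lambda\to0$.

This is the usual notion of a regularizer of qualification at least one, with the bound imposed at zero as well.

**Theorem 4.2 (Every density).** *Let $p$ have finite Fisher information, and let $\lambda=M^{-a}$ with $0<a<1$. Suppose some regularizer achieves $\|\hat s^g-s\|_\rho^2=O_p(M^{-\theta})$ with $0<\theta\le1$. Assume one of the following:*

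*(i) $a>1/2$; (ii) $\theta\le1-a$; (iii) $a<1/2$ and $b_{\mathcal K}=1$.*

*Then Tikhonov regularization with the same $\lambda$ achieves $O_p(M^{-\theta+\epsilon})$ for every $\epsilon>0$. Moreover $\theta\le ab_{\mathcal K}$, and for Matérn kernels $\theta\le b_{\mathcal K}/(b_{\mathcal K}+\alpha)$.*

**Remark 4.3.** The rates of Zhou et al. have $a=1/(2r+2)$ and $\theta=1-a$, which is case (ii). They can therefore hold only if $2r+1\le b_{\mathcal K}$. When $b_{\mathcal K}=1$, and in particular for all curl-free kernels, the theorem covers every $a\ne1/2$.

Tikhonov regularization can nevertheless be much faster than its nominal limit $M^{-2/3}$.

**Proposition 4.4.** *Let $k$ be Gaussian or IMQ, and let $V$ be a polynomial with positive definite leading form. With $\lambda=M^{-a}$ and $0<a<1$, every regularizer has squared error $O_p(M^{-a+\epsilon})$ for every $\epsilon>0$.*

It remains to compare constants. Define

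$$\mathsf B(G)=\int_0^\infty(1-tG(t))^2dt,\qquad\mathsf V(G)=\alpha\int_0^\infty t^{1-\alpha}G(t)^2dt,\qquad c_2=\frac{|\mathbb S^{d-1}|}{(2\pi)^d(d+2)}\int p^\alpha .$$

**Theorem 4.5.** *Take a Matérn kernel, a density satisfying Assumption 3.2, and a regularizer with profile $G$. For any deterministic $\lambda\to0$ with $M\lambda/\log M\to\infty$,*

$$\|\hat s^g-s\|_\rho^2=(1+o_p(1))\Big[\mathsf B(G)\,c_1\lambda\log^{D/\gamma-1}(1/\lambda)+\mathsf V(G)\,\frac{c_2}{M\lambda^\alpha}\Big].$$

**Corollary 4.6 (Universal ranking).** *In this setting, the optimal choice of $\lambda$ gives squared error $(1+o_p(1))\,\mathsf e(G)\mathcal R_M$, where*

$$\mathsf e(G)=\big(\mathsf B(G)^\alpha\mathsf V(G)\big)^{\frac1{1+\alpha}},\qquad\mathcal R_M\asymp M^{-\frac1{1+\alpha}}(\log M)^{\frac{\alpha(D/\gamma-1)}{1+\alpha}},$$

*and $\mathcal R_M$ does not depend on $G$. Up to rescaling $\lambda$ and null sets, the unique minimizer of $\mathsf e$ is the profile of*

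$$g^*_\lambda(\sigma)=\frac{\sigma^\alpha}{\sigma^{1+\alpha}+\lambda^{1+\alpha}}.$$

*The values of $\mathsf e$ are those in Table 2. For every $\alpha\in(0,1)$,*

$$\frac\pi4<\mathsf e_{\rm optimal}<\mathsf e_{\rm Tikhonov}<\mathsf e_{\text{cut-off}}=1,$$

*and $\mathsf e_{\rm Tikhonov}/\mathsf e_{\rm optimal}\to4/\pi$ as $\alpha\to1$.*

**Table 2.** Error constants, with $\varpi(x)=\pi x(1-x)/\sin\pi x$. Smaller is better.

| Regularizer | Qualification | $\mathsf e(G)$ | At $\alpha=1/2$ |
|---|---|---|---|
| Spectral cut-off | $\infty$ | $1$ | 1.000 |
| Tikhonov | $1$ | $\varpi(\alpha)^{1/(1+\alpha)}$ | 0.851 |
| $\nu$-method, $\nu=1$ | $1$ | see Appendix B.5 | 0.851 |
| Landweber | $\infty$ | $[\Gamma(1-\alpha)(2^{1-\alpha}-1)]^{1/(1+\alpha)}$ | 0.814 |
| $g^*_\lambda$ | $1+\alpha$ | $\varpi(1/(1+\alpha))$ | 0.806 |

**Remark 4.7 (Stein and SSGE).** With the out-of-sample extension of Zhou et al., the Stein estimator uses $1_{\{\sigma>0\}}/(\sigma+\lambda)$, which has the Tikhonov profile. SSGE uses spectral cut-off. So in the setting of Corollary 4.6, the tuned Stein estimator is strictly better than tuned SSGE, although the earlier bounds favour SSGE.

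## 5 Conclusion

For the standard kernels without a base density, no score is smooth enough to saturate Tikhonov regularization. For Matérn kernels and regular light tails, the choice of regularizer changes only a constant, and the best choice depends only on $(d+2)/(2m)$.

These are asymptotic results for fixed dimension and bandwidth and deterministic $\lambda$. We have not bounded the speed at which the constants are approached. Theorem 4.2 leaves open the cases with $\theta>1-a$ and either $a=1/2$, or $a<1/2$ and $b_{\mathcal K}=2$.

## References

- Bakry, D., Barthe, F., Cattiaux, P., Guillin, A. (2008). A simple proof of the Poincaré inequality for a large class of probability measures. *Electron. Commun. Probab.* 13.
- Bauer, F., Pereverzev, S., Rosasco, L. (2007). On regularization algorithms in learning theory. *J. Complexity* 23.
- Davis, C., Kahan, W. (1970). The rotation of eigenvectors by a perturbation III. *SIAM J. Numer. Anal.* 7.
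- Engl, H., Hanke, M., Neubauer, A. (1996). *Regularization of Inverse Problems.* Kluwer.
- Hochstenbach, M., Reichel, L. (2011). Fractional Tikhonov regularization for linear discrete ill-posed problems. *BIT* 51.
- Li, Y., Gan, W., Shi, Z., Lin, Q. (2024). Generalization error curves for analytic spectral algorithms under power-law decay. arXiv:2401.01599.
- Li, Y., Turner, R. (2018). Gradient estimators for implicit models. *ICLR*.
- Li, Y., Zhang, H., Lin, Q. (2023). On the saturation effect of kernel ridge regression. *ICLR*.
- Pohozaev, S. (1965). Eigenfunctions of the equation $\Delta u+\lambda f(u)=0$. *Soviet Math. Dokl.* 6.
- Shi, J., Sun, S., Zhu, J. (2018). A spectral approach to gradient estimation for implicit distributions. *ICML*.
- Silverman, B. (1984). Spline smoothing: the equivalent variable kernel method. *Ann. Statist.* 12.
- Sriperumbudur, B., Fukumizu, K., Gretton, A., Hyvärinen, A., Kumar, R. (2017). Density estimation in infinite dimensional exponential families. *JMLR* 18.
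- Tropp, J. (2015). An introduction to matrix concentration inequalities. *Found. Trends Mach. Learn.* 8.
- Velikanov, M., Panov, M., Yarotsky, D. (2024). Generalization error of spectral algorithms. *ICLR*.
- Zhou, Y., Shi, J., Zhu, J. (2020). Nonparametric score estimators. *ICML*.

---

Appendix A proves the results of Section 3, and Appendix B those of Section 4. Appendix C collects three standard tools.

## A Proofs for Section 3

### A.1 Proof of Theorem 3.1

Suppose $s=h$ $\rho$-a.e. with $h\in\mathcal H$. Then $\nabla p=ph$ a.e., with $h$ bounded and continuous. Repeated Sobolev embedding makes $p$ continuous, hence $C^1$. Solving this linear equation along lines gives $p>0$ and $\nabla\log p=h$ everywhere.

**Curl-free kernels.** Here $h=\nabla F$ with $F$ bounded, so $p\propto e^F$ is not integrable.

**Diagonal Gaussian and Matérn kernels, $d\ge2$.** Since $\hat k$ is bounded, $h\in L^2(dx)$. Let $\ell(R)$ be the mean of $\log p$ over the sphere of radius $R$. By Cauchy–Schwarz,

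$$|\ell(R)-\ell(1)|\le C\int_{1<|x|<R}|h|\,|x|^{1-d}dx\le C\sqrt{\log R}.$$

Jensen's inequality gives $\int p\ge c\int_1^\infty e^{\ell(R)}R^{d-1}dR=\infty$, a contradiction.

**Diagonal kernels, $r\ge1/2$.** Since $\operatorname{ran}L^{1/2}=\operatorname{ran}\iota^*$, we have $s(x)=\int k(x-y)\varphi(y)\,d\rho(y)$ with $\varphi\in L^2(\rho)$. For a unit vector $z$,

$$\log\frac{p(Rz)p(-Rz)}{p(0)^2}=\int z\cdot\varphi(y)\int_0^R\big[k(tz-y)-k(tz+y)\big]dt\,d\rho(y).$$

All three kernels satisfy $|k(x)|\le C\langle x\rangle^{-1}$ and $|\nabla k(x)|\le C\langle x\rangle^{-2}$. The first bound makes the inner integral $O(\log R)$ uniformly in $y$ and $z$. The second makes it bounded uniformly in $R$ and $z$ for each fixed $y$.

By dominated convergence, the left side is $o(\log R)$ uniformly in $z$. Thus $\sqrt{p(x)p(-x)}=|x|^{o(1)}$. This contradicts $\int\sqrt{p(x)p(-x)}\,dx\le1$.

**Construction for $r<1/2$.** In the remaining cases of Table 1, for every multi-index $\beta$,

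$$|\partial^\beta(1/\hat k)(\omega)|\le C_\beta|\omega|^{d-1-|\beta|}\qquad(0<|\omega|\le1). \tag{3}$$

This is immediate for Gaussian and Matérn kernels with $d=1$. For IMQ it follows from the Bessel formula $\hat k=c|\omega|^{-(d-1)/2}K_{(d-1)/2}(|\omega|)$.

Choose a real radial Schwartz function $\vartheta$ with $\vartheta(0)=1$ and $\hat\vartheta$ supported in $\{1/2\le|\omega|\le1\}$. For $A>d$, set

$$\log p(x)=\text{const}-A\log2\sum_{i\ge0}\big(1-\vartheta(2^{-i}x)\big).$$

The sum equals $\log_2\langle x\rangle+O(1)$, so $p\asymp\langle x\rangle^{-A}$. The score is bounded and equals $\sum_is_i$, where $s_i=A\log2\cdot R^{-1}(\nabla\vartheta)(x/R)$ and $R=2^i$.

Write $s_i=k*\varphi_i$. By (3) and scaling, $|\varphi_i|\le C_lR^{-d}\langle x/R\rangle^{-l}$ for every $l$. Since $s_i=\iota^*(\varphi_i/p)$,

$$\|s_i\|^2=\int s_i\cdot\varphi_i\le CR^{-1},\qquad\|L^{-1/2}s_i\|^2\le\int|\varphi_i|^2/p\le CR^{A-d}.$$

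Hölder's inequality gives $\|L^{-r}s_i\|^2\le CR^{-(1-2r)+2r(A-d)}$. For $A$ close to $d$ the exponent is negative. Then $f_0=\sum_iL^{-r}s_i$ converges in $\mathcal H$ and satisfies (1). ∎

### A.2 Proof of Theorem 3.3

Let $f=(L+\lambda)^{-1}\iota^*s$ and $e=f-s$, and put

$$B=B(\lambda)=\|e\|_\rho^2=\int\frac{\lambda^2}{(\sigma+\lambda)^2}\,d\mu(\sigma).$$

Then $f=\nabla^jF$, where $F$ minimizes $J(F)=\lambda^{-1}\|\nabla^jF-s\|_\rho^2+\|F\|_{H^n}^2$. Thus

$$\int p\,e\cdot\nabla^j\Psi=-\lambda\langle F,\Psi\rangle_{H^n}\qquad(\Psi\in H^n). \tag{4}$$

Set $u=\log(1/\lambda)$ and $R=u^{1/\gamma}$. Call a quantity *negligible* if it is $O(\lambda^c)$ for some $c>0$. For fixed small $\epsilon$, any $l$, and small $\lambda$, condition (a) gives

$$p\ge\lambda^{1-\epsilon/2}\ \text{ on }\{W\le(1-\epsilon)u\},\qquad\int_{W\ge(1+\epsilon)u}\langle x\rangle^lp\le C\lambda^{1+\epsilon/2}. \tag{5}$$

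**Step 1: the energy.** We claim that

$$J(F)\sim\|F\|_{H^n}^2\sim\|F\|_{L^2}^2\sim A_WR^D. \tag{6}$$

Take a smooth $0\le\chi_0\le1$ equal to one on $\{W\le1+\epsilon\}$ and supported in $\{W<1+2\epsilon\}$. Put $\chi_+=\chi_0(\cdot/R)$. Use the trial function $\Psi=-\chi_+\nabla V$ if $j=0$, and $\Psi=\chi_+(\bar Wu-V)$ if $j=1$.

The first term of $J(\Psi)$ is negligible by (5). Conditions (a)–(c) and dominated convergence give

$$\|\Psi\|_{L^2}^2=(A_W+O(\epsilon)+o(1))R^D,\qquad\|\nabla\Psi\|_{L^2}^2=o(R^D),\qquad\|\Psi\|_{H^{2n}}^2=O(R^D).$$

Since $\|\Psi\|_{H^n}^2-\|\Psi\|_{L^2}^2\le C\|\nabla\Psi\|_{L^2}\|\Psi\|_{H^{2n}}$, we obtain $\limsup R^{-D}J(F)\le A_W$. In particular $B\le C\lambda R^D$.

For the lower bound, put $E=F-S$, where $S=s$ if $j=0$. If $j=1$, let $S=c_\lambda-V$, with $c_\lambda$ chosen so that $\int E\,d\rho=0$. In both cases $\nabla^jE=e$.

A density $e^{-V}$, with $V\in C^2$ bounded below and $x\cdot\nabla V\ge c|x|$ outside a ball, satisfies a Poincaré inequality (Bakry et al., 2008). Hence $\|E\|_\rho^2\le CB$. By (5),

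$$\int_{W\le(1-\epsilon)u}|E|^2dx\quad\text{is negligible}. \tag{7}$$

Rescaling and letting $\epsilon\to0$ gives $\liminf R^{-D}\|F\|_{L^2}^2\ge A_W$, which proves (6).

It also follows that $c_\lambda=O(u)$ when $j=1$. When $j=0$, (6) and (7) give

$$F_R:=R^{1-\gamma}F(R\,\cdot)\to-1_\Omega\nabla W\quad\text{in }L^2(\mathbb R^d). \tag{8}$$

**Step 2: the error lies in a shell.** Let $\chi$ be the $R$-dilate of a smooth cutoff equal to one on $\{W\le1-2\epsilon\}$ and supported in $\{W<1-\epsilon\}$. Taking $\Psi=\chi^2E$ in (4) gives

$$\int p\chi^2|e|^2=-\lambda\langle F,\chi^2E\rangle_{H^n}+O(B/R).$$

The last term occurs only for $j=1$, where it equals $-2\int p\chi E\,e\cdot\nabla\chi$. By Lemma C.1 and $\chi F=\chi E+\chi S$,

$$-\langle F,\chi^2E\rangle_{H^n}\le\big(\|\chi S\|_{H^{n+1}}+C\|F\|_{H^n}\big)\|\chi E\|_{H^{n-1}}.$$

The bracket and $\|\chi E\|_{H^n}$ are bounded by powers of $u$. By (7) and interpolation, the right side is negligible.

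On $\{W\ge(1+\epsilon)u\}$, use (5) and $|e|\le|s|+CR^{D/2}$. On the remaining shell, $x\cdot\nabla V=\gamma u(1+O(\epsilon))$, and inside the shell $|x\cdot\nabla V|\le Cu$. Letting $\epsilon\to0$ gives

$$\int p|e|^2\,x\cdot\nabla V=(1+o(1))\gamma uB+o(\lambda). \tag{9}$$

**Step 3: dilation.** For $F^t=t^{\gamma-1+j}F(\cdot/t)$,

$$J(F^t)=\frac{t^{d+2\gamma-2}}\lambda\int|f(y)-t^{1-\gamma}s(ty)|^2p(ty)\,dy+\frac{t^D}{(2\pi)^d}\int(1+|\omega|^2/t^2)^n|\hat F|^2d\omega.$$

This is differentiable in $t$ and minimal at $t=1$. With $U=\gamma V-x\cdot\nabla V$, the vanishing of the derivative reads

$$\frac1\lambda\int p|e|^2x\cdot\nabla V=D\|F\|_{H^n}^2+(d+2\gamma-2)\frac B\lambda-2n\big(\|F\|_{H^n}^2-\|F\|_{H^{n-1}}^2\big)-\frac2\lambda\int p\,e\cdot\nabla U.$$

The second and third terms are $o(R^D)$ by (6). By (4) and (5), the fourth equals $2\langle F,Z\rangle_{H^n}$ up to a negligible error, where $Z=\chi_+\nabla^{1-j}U$. We show that it too is $o(R^D)$.

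If $j=1$, conditions (a) and (b) give $\|Z\|_{H^n}=o(R^{D/2})$, which suffices.

If $j=0$, they give $\|Z\|_{H^n}=O(R^{D/2})$. Apply Cauchy–Schwarz to the nonnegative form $\langle\cdot,\cdot\rangle_{H^n}-\langle\cdot,\cdot\rangle_{L^2}$. With (6), this yields

$$R^{-D}\langle F,Z\rangle_{H^n}=\int\chi_0F_R\cdot\nabla U_R+o(1),\qquad U_R=R^{-\gamma}U(R\,\cdot).$$

Now $U_R\to0$ locally uniformly with locally bounded gradients, so $\nabla U_R\to0$ weakly in $L^2_{\rm loc}$. By (8), the integral tends to zero.

Combining this with (6) and (9) gives

$$B(\lambda)\sim c_1\lambda u^{D/\gamma-1}. \tag{10}$$

**Step 4: the measure.** Let $\mathsf m_\lambda(A)=\mu(\lambda A)/B(\lambda)$. For $z>0$, (10) gives

$$\int\frac{d\mathsf m_\lambda(t)}{(z+t)^2}=\frac{B(z\lambda)}{z^2B(\lambda)}\to\frac1z=\int_0^\infty\frac{dt}{(z+t)^2}. \tag{11}$$

Lemma C.3 yields $\mathsf m_\lambda[0,1]\to1$. ∎

## B Proofs for Section 4

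### B.1 A Common Decomposition

Define $f$ and $B$ as in Appendix A.2, now for any of our kernels and any density. Define $\eta_x\in\mathcal H$ by

$$\langle\eta_x,h\rangle=\operatorname{div}h(x)+s(x)\cdot h(x).$$

It is square integrable, and $\mathbb E\eta_x=0$ by integration by parts. Let $\hat\eta$ be its sample mean, and set

$$\xi(A)=\mathbb E\|1_A(L)\eta_x\|^2,\qquad N(t)=\int\frac{d\xi(\sigma)}{\sigma+t}.$$

The measure $\xi$ is finite. It is nonzero, as testing $\eta_x$ against $\nabla k(\cdot-x)$ shows. Also $\xi\{0\}=0$: any $h\in\ker L$ vanishes a.e. on $\{p>0\}$, and hence so does $\nabla h$.

Put $w=-\hat\zeta-(\hat L+\lambda)f$ and $\psi(\sigma)=(\sigma+\lambda)g_\lambda(\sigma)-1$. Then $|\psi(\sigma)|\le C\lambda/(\sigma+\lambda)$ and

$$\hat s^g=f+\psi(\hat L)f+g_\lambda(\hat L)w. \tag{12}$$

Because $\iota^*(s-f)=\lambda f$, the vector $w$ is a mean of i.i.d. centered vectors of norm at most $C(1+\|f\|)$. Moreover, $w+\hat\eta$ is the centered sample mean of $\mathcal K(\cdot,x)(s-f)(x)$, so

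$$\mathbb E\|w+\hat\eta\|^2\le CB/M. \tag{13}$$

Write $\|h\|_*^2=\|h\|_\rho^2+\lambda\|h\|^2$ and $Q=\|(L+\lambda)^{-1/2}w\|^2$. Let $\delta_t$ and $\Theta_t$ be as in Lemma C.2. On the event $\delta_\lambda\le1/2$,

$$\|g_\lambda(\hat L)w\|_*^2\le CQ,\qquad\|\psi(\hat L)f\|_*^2\le C\lambda^2\langle f,(L+\lambda)^{-1}f\rangle\le CB. \tag{14}$$

By (13), $\mathbb EQ\le2N(\lambda)/M+CB/(M\lambda)$. So if $M\lambda/\log M\to\infty$, every regularizer satisfies

$$\|\hat s^g-s\|_\rho^2=O_p\big(B+N(\lambda)/M\big). \tag{15}$$

### B.2 Proof of Theorem 4.2

Put $\tau=1/a$ and $q=\theta\tau$, so that $M=\lambda^{-\tau}$ and the squared error is $O_p(\lambda^q)$. Let $b\le2$ be as in (2), and let

$$v=\limsup_{t\to0}\frac{\log N(t)}{\log(1/t)}\in[0,1].$$

Write $X\prec Y$ if $X=O_p(\lambda^{-\epsilon}Y)$ for every $\epsilon>0$. Dyadic summation gives

$$B\prec\lambda^b,\qquad\|f\|^2\prec\lambda^{(b\wedge1)-1},\qquad N(\lambda)/M\prec\lambda^{\tau-v}.$$

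We prove that $q\le\min(b,\tau-v)$. All claims then follow from (15), (2) and the bound $v\ge\alpha$ for Matérn kernels in Lemma B.1. Below, $c>0$ is a sufficiently small constant.

**Step 1: $\tau-v\ge\min(q,b)$.** Suppose not. Then $Q\prec\lambda^{\tau-v}$, and (12) and (14) give $\|g_\lambda(\hat L)w\|_\rho^2\prec\lambda^{\tau-v+2c}$.

Let $T=\lambda^{1-c}$ and $P=1_{(T,\infty)}(L)$. The vector $y=\lambda^{-1}\psi(\hat L)w$ satisfies $\|y\|_*^2\le CQ$, and

$$(L+\lambda)^{1/2}g_\lambda(\hat L)w=(I+\Theta_\lambda)(L+\lambda)^{-1/2}(w+\lambda y).$$

Apply $P$. We have $\|P\lambda(L+\lambda)^{-1}\|\le\lambda^c$ and $\|P(L+\lambda)^{1/2}h\|^2\le2\|h\|_\rho^2$. Therefore

$$Z:=\|P(L+\lambda)^{-1/2}w\|^2\le C\|g_\lambda(\hat L)w\|_\rho^2+C(\lambda^{2c}+\delta_\lambda^2)Q\prec\lambda^{\tau-v+2c}.$$

We pass to expectations. Expanding the fourth moment of a centered i.i.d. mean gives

$$\mathbb EZ^2\le3(\mathbb EZ)^2+z_0\,\mathbb EZ,\qquad z_0=\frac{C(1+\|f\|^2)}{\lambda M^2}\prec\lambda^{(b\wedge1)+2\tau-2}.$$

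The last exponent exceeds $\tau-v$, since $b>\tau-v$ and $\tau>1$. By the Paley–Zygmund inequality, either $\mathbb EZ\le z_0$ or $\mathbb P(Z\ge\mathbb EZ/2)\ge1/16$. Hence $\mathbb EZ\prec\lambda^{\tau-v+2c}$. Replacing $w$ by $-\hat\eta$ through (13), we get

$$\int_{(T,\infty)}\sigma^{-1}d\xi\prec\lambda^{-v+2c}\le T^{-v+c}.$$

Consecutive values of $T$ have ratio tending to one, so the integral is $O(T^{-v+c/2})$ for all small $T$. If $v=0$, this forces $\xi=0$. If $v>0$, dyadic summation and $\xi\{0\}=0$ give $N(t)=O(t^{-v+c/2})$. Both are contradictions.

**Step 2: $q\le b$.** Suppose $q>b$. Step 1 gives $\tau-v\ge b$, so $Q\prec\lambda^b$. Let $t=\lambda^{1+c}$, $P_t=1_{[0,t]}(L)$ and $\hat P_t=1_{[0,t]}(\hat L)$.

We use the theorem of Davis and Kahan (1970). If $P$ and $P'$ are spectral projections of bounded self-adjoint operators $X$ and $X'$ onto opposite half-lines at distance $\ell>0$, then $\|PP'\|\le\|X-X'\|/\ell$. Applied to $t(L+t)^{-1}$ and $t(\hat L+t)^{-1}$, it gives

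$$\|P_t(I-\hat P_{2t})\|+\|\hat P_{2t}(I-P_{4t})\|\le C\delta_t.$$

Let $\hat s^0=f+(\hat L+\lambda)^{-1}w$ be the Tikhonov estimator. Then $\hat s^g=(1+\psi(\hat L))\hat s^0$, and the multiplier is bounded and commutes with $\hat P_{2t}$. Hence $\|P_t\hat s^g\|\le C\|P_{4t}\hat s^0\|+C\delta_t\|\hat s^0\|$. By Lemma C.2 and $\delta_\lambda\le\delta_t$,

$$\|P_t\hat s^g\|^2\le C\big[\|P_{4t}f\|^2+\lambda^{-2}\|P_{4t}w\|^2+\delta_t^2(\|f\|^2+Q/\lambda)\big].$$

The terms on the right are controlled by

$$\|P_{4t}f\|^2\le4t\lambda^{-2}\mu[0,4t],\qquad\mathbb E\|P_{4t}w\|^2\le C\,\frac{tN(t)+B}M,\qquad t\delta_t^2\prec\frac1M.$$

Since $\mu[0,t]\le2\|\hat s^g-s\|_\rho^2+2t\|P_t\hat s^g\|^2$, we conclude that

$$\mu[0,t]\prec\lambda^q+\lambda^{2c}t^b+\lambda^{\tau-v-b+c(2-v-b)}\,t^b+\lambda^{\tau-1+(b\wedge1)}.$$

The exponents in the first and last terms exceed $b$, because $b<q\le\tau$ and $\tau>1$. The power of $\lambda$ in the third term is positive for small $c$, unless $\tau=v+b\ge2$. Each hypothesis excludes this case:

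- In (i), $\tau<2$.
- In (ii), $b<q\le\tau-1\le\tau-v$.
- In (iii), $v+b\le2<\tau$.

Thus $\mu[0,t]=O(t^{b+c'})$ for some $c'>0$ along our sequence, and hence for all small $t$. This contradicts the definition of $b$. So $q\le b$, and Step 1 gives $q\le\tau-v$. ∎

### B.3 The Noise

The next lemma freezes the density locally, as in the equivalent-kernel analysis of Silverman (1984).

**Lemma B.1.** *For a Matérn kernel, let $Y_x=\lambda^{\alpha/2}(L+\lambda)^{-1/2}\eta_x$ and $\mathcal C=\mathbb E\,Y_x\otimes Y_x$. For every density, $\liminf_{\lambda\to0}\lambda^\alpha N(\lambda)>0$. Under Assumption 3.2, as $\lambda\to0$ and $M\to\infty$,*

$$\|\mathcal C\|\to0,\qquad M\lambda^\alpha\|(L+\lambda)^{-1/2}\hat\eta\|^2\to\frac{\pi\alpha}{\sin\pi\alpha}\,c_2\quad\text{in probability}.$$

*Proof.* We have $\|Y_x\|^2=\lambda^\alpha\sup_{\|h\|_*\le1}\langle\eta_x,h\rangle^2$. For $P>0$,

$$(2\pi)^{-d}\int\frac{|\omega|^2d\omega}{P+|\omega|^{2m}}=c_0P^{\alpha-1},\qquad c_0=\frac{|\mathbb S^{d-1}|}{(2\pi)^d(d+2)}\cdot\frac{\pi\alpha}{\sin\pi\alpha}.$$

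*Lower bound.* Let $x$ be a Lebesgue point of $p$ with $p(x)>0$ and $s(x)$ finite. Put $\ell=\lambda^{1/(2m)}$ and $h(x+\ell y)=\ell^{-d/2}\nabla\Psi(y)$ with $\Psi\in C_c^\infty$. For both kernel types,

$$\|h\|_*^2\to(2\pi)^{-d}\int(p(x)+|\omega|^{2m})|\omega|^2|\hat\Psi|^2,\qquad\lambda^{\alpha/2}\langle\eta_x,h\rangle\to\Delta\Psi(0).$$

Optimizing over $\Psi$ gives $\liminf\|Y_x\|^2\ge c_0p(x)^{\alpha-1}$. Fatou's lemma proves the first claim.

*Upper bound.* Now impose Assumption 3.2 and let $\|h\|_*\le1$. For both kernel types, $\|h\|_{H^m}\le\|h\|$. Take a cutoff $0\le\chi\le1$, equal to one near $x$ and supported where $p\ge P:=(1-\epsilon)p(x)$.

Then $\|\chi h\|_{L^2}=O(1)$, so $\|\chi h\|_{H^{m-1}}=o(\lambda^{-1/2})$ by interpolation. Lemma C.1, applied to $h$ and $\chi h$, gives $\lambda\|\chi h\|_{H^m}^2\le\lambda\|h\|_{H^m}^2+o(1)$. Thus, uniformly in $h$,

$$P\|\chi h\|_{L^2}^2+\lambda\|\chi h\|_{H^m}^2\le1+o(1).$$

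Fourier inversion and Cauchy–Schwarz yield

$$\langle\eta_x,h\rangle^2\le\frac{1+o(1)}{(2\pi)^d}\int\frac{|\omega|^2+|s(x)|^2}{P+\lambda\langle\omega\rangle^{2m}}\,d\omega.$$

Letting $\epsilon\to0$, we obtain $\|Y_x\|^2\to c_0p(x)^{\alpha-1}$.

*Domination.* Use instead a translate of a fixed cutoff supported in the unit ball, and $P_x=\inf_{|y-x|\le1}p(y)$. The last display then holds with a uniform constant in place of $1+o(1)$. Hence

$$\|Y_x\|^2\le\Xi(x):=C(1+|s(x)|^2)P_x^{\alpha-1}. \tag{16}$$

By (a), $P_x=p(x)^{1+o(1)}$ at infinity, so $\Xi\in L^1(\rho)$. Therefore $\|Y_x\|^2$ converges in $L^1(\rho)$.

*Concentration.* On a fixed ball of radius $A$, interpolation bounds the squared $H^1$ norm of $h$ by $C_A\lambda^{-1/m}$. Hence

$$\|\mathcal C\|\le C_A\lambda^{\alpha-1/m}+\int_{|x|>A}\Xi\,d\rho.$$

Since $\alpha>1/m$, we get $\|\mathcal C\|\to0$.

Finally, the quadratic form in the lemma equals $M^{-1}\sum_{i,i'}\langle Y_{x^i},Y_{x^{i'}}\rangle$. Its diagonal part tends to $c_0\int p^\alpha$ by $L^1$ convergence and the law of large numbers. Its off-diagonal part has second moment at most $2\|\mathcal C\|\operatorname{tr}\mathcal C\to0$. ∎

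*Proof of Proposition 4.4.* Every derivative of $h\in\mathcal H$ is bounded by a multiple of $\|h\|$. So the proof of (16) applies for every $m$, and $N(\lambda)=O(\lambda^{-\epsilon})$ for every $\epsilon>0$.

For the bias, let $S=-\nabla^{1-j}V$. Choose a band-limited Schwartz function $\vartheta$ with $1-\vartheta=O(|x|^{l+1})$ at zero. For $R\ge1$, the function $\Psi=\vartheta(\cdot/R)S$ has Fourier support in a fixed ball, on which $1/\hat k$ is bounded. The minimizing property of $f$ gives

$$B\le\|\nabla^j\Psi-s\|_\rho^2+\lambda\|\nabla^j\Psi\|^2\le C_l\big(R^{-2l}+\lambda R^{d+2\deg V}\big).$$

Take $R=\lambda^{-1/(2l)}$ with $l$ large, and apply (15). ∎

### B.4 Proof of Theorem 4.5

Let $h=\hat s^g-f$ and $\Sigma=c_2/(M\lambda^\alpha)$. Since $\iota^*(s-f)=\lambda f$,

$$\|\hat s^g-s\|_\rho^2=B-2\lambda\langle h,f\rangle+\langle h,Lh\rangle.$$

Replacing $L$ by $\hat L$ costs at most $\delta_\lambda\|h\|_*^2=o_p(B+\Sigma)$, by (13), (14) and Lemma B.1.

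Put $\mathsf T=\hat L/\lambda$, $\tilde f=(\lambda/B)^{1/2}f$, $\tilde w=(\lambda\Sigma)^{-1/2}w$ and $\phi_\lambda(t)=(1+t)G_\lambda(t)-1$. By (12), up to $o_p(B+\Sigma)$ the error equals

$$B\big[1+\langle\tilde f,(t\phi_\lambda^2-2\phi_\lambda)(\mathsf T)\tilde f\rangle\big]+2\sqrt{B\Sigma}\,\langle\tilde f,((t\phi_\lambda-1)G_\lambda)(\mathsf T)\tilde w\rangle+\Sigma\,\langle\tilde w,(tG_\lambda^2)(\mathsf T)\tilde w\rangle. \tag{17}$$

Each function of $t$ here is bounded by $C/(1+t)$.

We compute the resolvent forms for fixed $z>0$. Lemma C.2 lets us replace $\hat L$ by $L$. By (13) we may also replace $w$ by $-\hat\eta$, because $B/(M\lambda\Sigma)\to0$ by (10). Then, in probability,

$$\langle\tilde f,(\mathsf T+z)^{-1}\tilde f\rangle\to\int_0^\infty\frac{t\,dt}{(1+t)^2(t+z)},$$

$$\langle\tilde w,(\mathsf T+z)^{-1}\tilde w\rangle\to\int_0^\infty\frac{\alpha t^{-\alpha}dt}{t+z},\qquad\langle\tilde f,(\mathsf T+z)^{-1}\tilde w\rangle\to0.$$

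The first limit follows from (11) and Lemma C.3. The second is Lemma B.1 at $z\lambda$. In the third, the replaced form is centered with variance $O(\|\mathcal C\|)$.

Apply Lemma C.3 to the spectral measures of $\tilde f$, $\tilde w$ and $\tilde f\pm\tilde w$ with respect to $\mathsf T$. By polarization, the middle inner product in (17) tends to zero. The last tends to $\mathsf V(G)$. With $\phi=(1+t)G-1$, the first bracket tends to

$$\int_0^\infty\frac{(1-t\phi)^2}{(1+t)^2}dt=\mathsf B(G).$$

Both constants are positive and finite by Definition 4.1. Equation (10) completes the proof. ∎

### B.5 Proof of Corollary 4.6

Near-minimizers of the expression in Theorem 4.5 satisfy $\log(1/\lambda)\sim\log M/(1+\alpha)$. Elementary minimization then gives $\mathsf e(G)\mathcal R_M$, with

$$\mathcal R_M=(1+\alpha)\Big[\frac{c_1}\alpha\Big(\frac{\log M}{1+\alpha}\Big)^{D/\gamma-1}\Big]^{\frac\alpha{1+\alpha}}\Big(\frac{c_2}M\Big)^{\frac1{1+\alpha}}.$$

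Replacing $G(t)$ by $cG(ct)$ multiplies $\mathsf B$ by $1/c$ and $\mathsf V$ by $c^\alpha$, and preserves $\mathsf e$. So we may assume $\mathsf B=\mathsf V$. Pointwise minimization gives

$$\mathsf e(G)=\frac{\alpha\mathsf B+\mathsf V}{1+\alpha}=\frac\alpha{1+\alpha}\int_0^\infty\big[(1-tG)^2+t^{1-\alpha}G^2\big]dt\ge\frac\alpha{1+\alpha}\int_0^\infty\frac{dt}{1+t^{1+\alpha}}=\varpi\Big(\frac1{1+\alpha}\Big).$$

Equality requires $G=t^\alpha/(1+t^{1+\alpha})$ almost everywhere. This profile attains the bound, because $\mathsf e\le(\alpha\mathsf B+\mathsf V)/(1+\alpha)$ always holds by the weighted AM–GM inequality.

The other entries are standard integrals:

- Cut-off has $tG=1_{\{t\ge1\}}$ and $(\mathsf B,\mathsf V)=(1,1)$.
- Tikhonov has $tG=t/(1+t)$ and $(\mathsf B,\mathsf V)=(1,\varpi(\alpha))$.
- Landweber has, up to scaling, $tG=1-e^{-t}$ and $(\mathsf B,\mathsf V)=(1/2,\ \Gamma(1-\alpha)(2-2^\alpha))$.

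For the $\nu$-method, scale the spectrum into $[0,1]$. Its residuals are normalized Jacobi polynomials $P_l^{(2\nu-1/2,-1/2)}(1-2\sigma)$ with $l=\lfloor\lambda^{-1/2}\rfloor$ (Engl et al., 1996, Section 6.3). For $\nu=1$, the Mehler–Heine formula gives

$$1-tG=3(\sin z-z\cos z)/z^3,\qquad z=2\sqrt t,$$

so $\mathsf B=9/8$. This function of $z$ is the characteristic function of the density $\frac34(1-x^2)_+$. For independent $X,X'$ with that density and $\alpha=1/2$, we get $\mathsf V=\pi(2\mathbb E|X|-\mathbb E|X-X'|)=33\pi/140$.

Finally, Euler's product for the sine gives

$$\frac1{\varpi(x)}=\prod_{l\ge1}\Big(1+\frac{x(1-x)}{l(l+1)}\Big).$$

Thus $\pi/4\le\varpi<1$ on $(0,1)$, with equality only at $1/2$, and $\varpi(x)\to1$ as $x\to1$. The inequalities and the limit follow. ∎

## C Technical Results

**Lemma C.1 (Commutator).** *Let $n\ge1$, $\Lambda=(1-\Delta)^{n/2}$, and let $\chi\in C_c^\infty$ be real. Both $\langle\chi\Phi,\Psi\rangle_{H^n}$ and $\langle\Phi,\chi\Psi\rangle_{H^n}$ equal*

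$$\int\chi\,\Lambda\Phi\cdot\Lambda\Psi+O\big(\|\Phi\|_{H^n}\|\Psi\|_{H^{n-1}}\big),$$

*uniformly over the dilates $\chi(\cdot/R)$ with $R\ge1$.*

*Proof.* We have $|\langle\omega\rangle^n-\langle\omega'\rangle^n|\le C\langle\omega-\omega'\rangle^n\langle\omega'\rangle^{n-1}$. By Young's inequality, $[\Lambda,\chi]$ maps $H^n\to H^1$ and $H^{n-1}\to L^2$ with norm at most $C\int\langle\omega\rangle^{n+1}|\hat\chi|$. This integral is bounded over the dilates. The two mapping bounds give the two claims. ∎

**Lemma C.2 (Concentration).** *Let $\delta_t=\|(L+t)^{-1/2}(\hat L-L)(L+t)^{-1/2}\|$. If $t\le1$ and $Mt/\log M\to\infty$, then $\delta_t^2=O_p(\log M/(Mt))$. On the event $\delta_t\le1/2$,*

$$(\hat L+t)^{-1}=(L+t)^{-1/2}(I+\Theta_t)(L+t)^{-1/2},\qquad\|\Theta_t\|\le2\delta_t.$$

*Proof.* We use Tropp (2015, Theorem 7.7.1). For independent centered self-adjoint $X_i$ with $\|X_i\|\le A$ and $\sum\mathbb EX_i^2\preceq S$, and for $y\ge\|S\|^{1/2}+A/3$,

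$$\mathbb P\Big(\Big\|\sum X_i\Big\|>y\Big)\le8\,\frac{\operatorname{tr}S}{\|S\|}\exp\Big(-\frac{y^2/2}{\|S\|+Ay/3}\Big).$$

This extends to our operators by finite-rank compression. Apply it to the summands of $M(L+t)^{-1/2}(\hat L-L)(L+t)^{-1/2}$, with $A=\kappa^2/t$ and $S=MA\,L(L+t)^{-1}$. Here $\operatorname{tr}S/\|S\|\le C/t$, which gives the first claim. The second follows from a Neumann series. ∎

The last lemma is a version of Karamata's Tauberian argument.

**Lemma C.3.** *Let $l\in\{1,2\}$. Let $\mathsf m_M$ be positive random measures on $[0,\infty)$, and let $\mathsf m$ be deterministic and nonatomic. Suppose that, for each $z>0$,*

$$\int(z+t)^{-l}d\mathsf m_M\to\int(z+t)^{-l}d\mathsf m<\infty\quad\text{in probability}.$$

*If $|\phi_M|\le C(1+t)^{-l}$ and $\phi_M\to\phi$ in the sense of Definition 4.1, then $\int\phi_M\,d\mathsf m_M\to\int\phi\,d\mathsf m$ in probability.*

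*Proof.* The functions $((1+t)/(z+t))^l$ span a dense subspace of $C[0,\infty]$, since their $z$-derivatives at $z=1$ give all powers of $1/(1+t)$. Hence $(1+t)^{-l}\mathsf m_M$ converges weakly on $[0,\infty]$, in probability. The limit gives no mass to $0$, to $\infty$, or to the finite exceptional set. Small neighbourhoods of these points therefore contribute arbitrarily little, and $\phi_M\to\phi$ uniformly outside them. ∎
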